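# Homomorphic sensing with sampled features: uniqueness without a generic design matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphic sensing asks whether $x\in\mathbb R^n$ is determined by $TAx$ when $T$ is an unknown member of a finite set of matrices. The known guarantees for arbitrary matrix sets require all entries of $A$ to be generic. This excludes polynomial regression, Fourier sampling, and even an intercept. We remove that requirement. If the rows of $A$ are values of any linearly independent analytic features at generic points, we give a necessary and sufficient condition for uniqueness. It depends on the features only through $n$ and through whether they span the constant function. If they do not, the known theorem holds under its original hypotheses. Its $k$-sparse version holds once the rank bound $2k$ is raised to $2k+1$, and this increase is unavoidable for every $k$.

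## 1. Introduction

An inverse problem can be well-posed only if its solution is unique. In linear regression, uniqueness depends very little on how the design matrix was produced. Take linearly independent analytic functions $\varphi_1,\dots,\varphi_n$ and points $t=(t_1,\dots,t_m)$, and form the *sampled design*

$$A_t=[\varphi_j(t_i)]\in\mathbb R^{m\times n}.\tag{1}$$

For almost every $t$, the vector $A_tx$ determines $x$ as soon as $m\ge n$, exactly as for a matrix with independent random entries.

In *homomorphic sensing* (Tsakiris & Peng, 2019), the measurements also pass through an unknown matrix from a finite, non-empty set $\mathcal T\subset\mathbb R^{r\times m}$. One must find $x$ from

$$y=TAx,\qquad T\in\mathcal T,\quad x\in\mathbb R^n.\tag{2}$$

Theorems 1 and 2 of (Anonymous, 2020) give conditions on $\mathcal T$ for unique recovery of all vectors and of all sparse vectors; see (Peng et al., 2021; Peng & Tsakiris, 2021) for published forms. These theorems hold for $A$ outside an unspecified proper subvariety of $\mathbb R^{m\times n}$. The matrices (1) may depend on as few as $m$ parameters, and so might all lie in that subvariety. This paper determines when uniqueness holds for them.

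### 1.1. Examples of sampled designs

In *unlabeled sensing*, $\mathcal T$ is the set $\mathcal S_{r,m}$ of matrices that select $r$ distinct coordinates in some order. For generic $A$, the condition $r\ge2n$ suffices (Unnikrishnan et al., 2018; Han et al., 2018). However, a regression on linked records usually has an intercept and interaction terms, and anonymous sensors in a bandlimited field produce trigonometric rows. Neither design is generic. Other general theories likewise use a generic subspace (Tsakiris, 2018; Dokmanić, 2019) or a generic translate of the signal set (Bendory et al., 2024).

The features $1,t,\dots,t^{n-1}$ give *Reed–Solomon codes*. For suitable points in a large finite field, $r\ge 2n-1$ suffices for order-preserving selections (Con et al., 2023) and for all selections (Con, 2024). These are the closest earlier results that we know. General evaluation codes are treated in (Verma et al., 2026), for insertions and deletions and with a slack in the number of symbols.

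The principle that sampled matrices can imitate generic ones also appears in (Brakensiek et al., 2024) for points on irreducible varieties, and in (Levi et al., 2024) for Reed–Solomon codes. The properties studied there impose conditions coordinate by coordinate, whereas the matrices in (2) may mix coordinates arbitrarily.

### 1.2. Contributions of this paper

Theorem 1 decides uniqueness for every finite $\mathcal T$ and every analytic feature map. It contains Theorem 1 of (Anonymous, 2020) as the sufficiency part of the case $\varphi(t)=t$. Theorem 2 extends the sparse guarantee, and Proposition 3 shows that its one exception really occurs. In §3 we obtain the exact threshold for unlabeled sensing with arbitrary features.

The main new ingredient is Proposition 4 in the supplementary, which transfers determinantal conditions from generic matrices to sampled ones. Our results concern uniqueness, and we make no claim about conditioning or algorithms.

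## 2. Theory

We write $\mathbf 1$ for an all-ones vector and $R(T)$ for the column space of $T$.

### 2.1. Homomorphic sensing with sampled designs

We fix the notion of uniqueness (§2.1.1), the designs (§2.1.2), and the conditions on $\mathcal T$ (§2.1.3) before stating the guarantee (§2.1.4).

#### 2.1.1. Which uniqueness?

**Definition 1** (hsp). *The property $\operatorname{hsp}(\mathcal T,A)$ means that $T_1Ax_1=T_2Ax_2$ forces $x_1=x_2$, for all $T_1,T_2\in\mathcal T$ and $x_1,x_2\in\mathbb R^n$. We write $\operatorname{hsp}_\pm$ if it forces $x_1=\pm x_2$. We write $\text{sparse-hsp}$ if $x_1=x_2$ is required only for vectors with at most $k$ non-zero entries.*

#### 2.1.2. Which features and sample points?

Throughout, $\Omega$ is a connected open subset of a Euclidean space. The features $\varphi_1,\dots,\varphi_n$ are linearly independent real-analytic functions on $\Omega$, and $F$ is their span.

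A property holds for *generic* $t\in\Omega^m$ if it holds outside the zero set of a non-zero analytic function. It then holds almost surely under any distribution with a density. The exceptional sets in our theorems are defined by minors, so they are algebraic when the features are polynomials.

We compare $A_t$ with a *free design*, whose rows range independently over the affine hull of $\varphi(\Omega)$. This hull is $\mathbb R^n$ if $1\notin F$, and is a hyperplane otherwise. Put

$$(e,p)=\begin{cases}(0,\ n)&\text{if }1\notin F,\\ (\mathbf 1,\ n-1)&\text{if }1\in F,\end{cases}\tag{3}$$

with $e\in\mathbb R^m$. The column space of a generic free design is spanned by $e$ and $p$ generic vectors.

Sampled designs do satisfy equations that free designs violate.

**Example 1.** *Let $\varphi=(\cos,\sin)$ and $m=4$, and let $[ij]$ be the minor of $A_t$ on rows $i,j$. Since $\cos^2$, $\cos\sin$, $\sin^2$ and $1$ are dependent,*
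$$[23][24][34]-[13][14][34]+[12][14][24]-[12][13][23]=0 .$$
*A generic $4\times2$ matrix violates this cubic equation. For quartic equations in the polynomial case, see (Caminata et al., 2017).*

We will show that hsp is governed by equations of degree two in the maximal minors, and that sampling creates no new equation of that degree.

#### 2.1.3. Which corruptions?

Let $\mathcal U_{T_1,T_2}$ be the set of $w\in\mathbb C^m$ for which $T_1w$ and $T_2w$ are non-zero, distinct and linearly dependent. The known sufficient condition for generic $A$ is

$$\operatorname{rank}T_1\ge2n,\qquad \dim\mathcal U_{T_1,T_2}\le m-n,\qquad\forall\,T_1,T_2\in\mathcal T.\tag{4}$$

This is the form in (Peng & Tsakiris, 2021). The hypothesis of (Anonymous, 2020) uses a set containing $\mathcal U_{T_1,T_2}$, so it implies (4).

To find the exact condition, we first compute a rank for free designs. The computation is elementary. It extends a lemma of (Tsakiris, 2018) and resembles the formula of (Lovász, 1980) for independent lines.

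**Lemma 1.** *Let $X,Y$ be linear maps such that $Xa,Ya$ are dependent for every $a$. Then $X,Y$ are linearly dependent, or their images lie in one line.*

*Proof.* Suppose $\operatorname{rank}X\ge2$. Fix $a$ with $Xa\ne0$ and write $Ya=\lambda Xa$. If $Xb\notin\mathbb RXa$, then dependence at $b$ and at $a+b$ gives $Yb=\lambda Xb$. Such $b$ are dense, so $Y=\lambda X$. The case $\operatorname{rank}Y\ge2$ is symmetric. If both ranks are one, a generic $a$ shows that the images coincide. If a map is zero, the claim is trivial. □

**Proposition 1.** *Let $V$ be spanned by a fixed $e\in\mathbb R^m$ and generic vectors $a_1,\dots,a_p$. Then $\dim(T_1V+T_2V)$ equals*

$$\rho_{e,p}(T_1,T_2):=\min\Big\{2p+\operatorname{rank}[T_1e\ \ T_2e],\ \ \operatorname{rank}[T_1\ T_2],\ \ p+\min_{(\alpha,\beta)\in\mathbb R^2\setminus0}\operatorname{rank}[T_1e\ \ T_2e\ \ \alpha T_1+\beta T_2]\Big\}.$$

*Proof.* After factoring $T_1e$ and $T_2e$ out of the target, we may take $e=0$. Each of the three terms is an upper bound. Put $H=T_1V+T_2V$, and suppose that $\dim H<2p$ and $H\ne R([T_1\ T_2])$.

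Let $H_j$ be defined like $H$ but with $a_j$ omitted. By genericity, all $H_j$ have the same codimension in $H$, and no replacement of $a_j$ increases $\dim H$. Codimension two would make all $2p$ vectors independent. Codimension zero would give $H=R([T_1\ T_2])$. So the codimension is one, and $T_1a,T_2a$ are dependent modulo $H_j$ for every $a$.

Apply Lemma 1 modulo $H_j$. Its second alternative would again give $H=R([T_1\ T_2])$. Hence some $W=\alpha T_1+\beta T_2$ with $(\alpha,\beta)\ne0$ has $R(W)\subset H_j$. The ratio $(\alpha:\beta)$ does not depend on $j$, since two ratios would put $R([T_1\ T_2])$ inside $H$.

Let $W'$ be a combination with another ratio. Then $W'a_j\notin H_j$ for each $j$, so the vectors $W'a_j$ are independent modulo $R(W)$. Thus $\dim H\ge p+\operatorname{rank}W$. □

With $(e,p)$ as in (3), this leads to the following condition on a pair $T_1,T_2$.

**The Pencil Constraint**

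$$\rho_{e,p}(T_1,T_2)\ \ge\ n+\min\big\{\operatorname{rank}(T_1-T_2),\ p+\operatorname{rank}[(T_1-T_2)e]\big\}.\tag{5}$$

**Proposition 2.** *Condition (4) implies $\operatorname{rank}(\alpha T_1+\beta T_2)\ge n$ whenever $\alpha+\beta\ne0$. Hence it implies (5) when $1\notin F$.*

*Proof.* We may assume $\alpha\beta\ne0$. Let $K$ be the complex kernel of $\alpha T_1+\beta T_2$. If $K\subset\ker T_1$, then $\dim K\le m-2n$. Otherwise $K\setminus\ker T_1$ is dense in $K$ and lies in $\mathcal U_{T_1,T_2}$, so $\dim K\le m-n$. Each term of $\rho_{0,n}$ is therefore at least $n+\min\{n,\operatorname{rank}(T_1-T_2)\}$. □

#### 2.1.4. Recovery guarantees

**Theorem 1.** *Let $\mathcal T\subset\mathbb R^{r\times m}$ be finite, and let $\varphi_1,\dots,\varphi_n$ be any linearly independent analytic features. If (5) holds for all $T_1,T_2\in\mathcal T$, then $\operatorname{hsp}(\mathcal T,A_t)$ holds for generic $t$. Otherwise it fails for generic $t$.*

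*In particular, if $1\notin F$, then (4) implies $\operatorname{hsp}(\mathcal T,A_t)$ for generic $t$.*

The proof is in the supplementary. Taking $\Omega=\mathbb R^n$ and $\varphi(t)=t$ recovers the earlier theorem. The features $t,t^2,\dots,t^n$ give the same conclusion with $m$ generic parameters in place of $mn$. More generally, for a given $n$ there are only two behaviours: that of a generic matrix, and that of a generic matrix with an intercept column.

The solutions of $T_1Ax_1=T_2Ax_2$ form a subspace, and a subspace contained in a union of two subspaces lies in one of them. Since Theorem 1 is proved pair by pair, we also obtain:

**Corollary 1.** *We have $\operatorname{hsp}_\pm(\mathcal T,A_t)$ for generic $t$ if and only if, for all $T_1,T_2\in\mathcal T$, one of the pairs $(T_1,T_2)$, $(T_1,-T_2)$ satisfies (5).*

### 2.2. Sparse homomorphic sensing with sampled designs

Let $1\le k\le n$. For generic $A$, condition (4) with $k$ in place of $n$ gives sparse-hsp (Anonymous, 2020; Peng & Tsakiris, 2021). For sampled designs a new difficulty arises. Two supports span different spaces of functions, and their products may satisfy relations.

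**Definition 2.** *Two $k$-dimensional subspaces $F_1,F_2\subset F$ **resonate** if $F_1+F_2+\mathbb R$ has dimension $2k+1$ and contains $fg$ for all $f\in F_1$, $g\in F_2$. Two supports of size $k$ resonate if the spans of their features do.*

*A pair $(T_1,T_2)$ is **critical** if $\operatorname{rank}T_1=2k$, $T_1\mathbf 1\neq0$, and $R(T_1-\lambda T_2)=\mathbb R\,T_1\mathbf 1$ for some $\lambda\in\mathbb R$.*

**Theorem 2.** *Let $\mathcal T$ be finite.*

*(i) If no two supports of size $k$ resonate, then $\text{sparse-hsp}(\mathcal T,A_t)$ holds for generic $t$ if and only if sparse-hsp holds for a generic free design.*

*(ii) Let $1\notin F$, and let (4) hold with $k$ in place of $n$. Then $\text{sparse-hsp}(\mathcal T,A_t)$ holds for generic $t$, except possibly when two supports resonate and $\mathcal T$ also contains a critical pair. In particular, it holds if $\operatorname{rank}T\ge2k+1$ for all $T\in\mathcal T$.*

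The exception in (ii) cannot be deleted, for any $k$.

**Proposition 3.** *Let $m=r=n=2k$, let the features be $z^{\pm1},\dots,z^{\pm k}$ on $(0,\infty)$, and let $\mathcal T=\{I,\ I-\frac1k\mathbf 1\mathbf 1^\top\}$. Then (4) holds with $k$ in place of $n$, but $\text{sparse-hsp}(\mathcal T,A_t)$ fails for every $t$.*

*Proof.* The second matrix is the reflection in $\mathbf 1^\perp$. So both ranks are $2k$, and each $\mathcal U_{T_1,T_2}$ lies in $\mathbb C\mathbf 1$. This gives (4). Write
$$h=z^{-k}\prod_{i=1}^{2k}(z-t_i)=f-g-\gamma,$$
where $f\ne0$ contains only positive powers, $g$ contains only negative powers, and $\gamma$ is constant.

Consider the form $(f+g)\,dh/h$. From $f+g=-h+2f-\gamma$, its residue at $0$ is $k\gamma$. From $f+g=h+2g+\gamma$, its residue at infinity is $-k\gamma$. The residue theorem gives $\sum_i(f+g)(t_i)=0$.

Since $f(t_i)=g(t_i)+\gamma$, it follows that $\gamma=-\frac1k\sum_ig(t_i)$. Thus the reflection maps the samples of $g$ to those of $f$. Both functions have $k$-sparse coefficient vectors, and $f\neq g$. □

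## 3. Applications

We apply the theorems to selection matrices, using the familiar decomposition into paths and cycles.

**Lemma 2.** *Let $S_1,S_2\in\mathcal S_{r,m}$ and $d=\operatorname{rank}(S_1-S_2)$. Then $\operatorname{rank}(\alpha S_1+\beta S_2)\ge r/2$ if $\alpha+\beta\ne0$, and $\operatorname{rank}[\mathbf 1\ \ S_1-S_2]=\min\{d+1,r\}$.*

*Proof.* View row $i$ as an edge from the index selected by $S_1$ to the index selected by $S_2$. The edges form disjoint paths and cycles. If exactly one of $\alpha,\beta$ vanishes, the rank is $r$. If neither does, a left null vector vanishes on each path and is determined on each cycle by one entry. It also vanishes on loops when $\alpha+\beta\ne0$. This proves the first claim.

If $d<r$, there is a cycle. Its indicator vector annihilates $S_1-S_2$ but not $\mathbf 1$. □

**Corollary 2.** *For any linearly independent analytic features and generic $t$:*

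*(i) If $n\ge2$, then $\operatorname{hsp}(\mathcal S_{r,m},A_t)$ holds exactly when $r\ge2n$ in the case $1\notin F$, and exactly when $r\ge2n-1$ in the case $1\in F$.*

*(ii) If $r\ge\max\{2k,3\}$, then $\text{sparse-hsp}(\mathcal S_{r,m},A_t)$ holds, whether or not $1\in F$.*

*Proof of (i).* The right side of (5) is $n+\min\{d,p\}$. The first two terms of $\rho_{e,p}$ are $n+p$ and $r$. Let $r\ge n+p$. By Lemma 2, the third term is at least $p+n$ when $\alpha+\beta\ne0$, and at least $n+\min\{d,p\}$ when $\alpha+\beta=0$. So (5) holds.

Conversely, let $S_2$ be $S_1$ with its rows shifted cyclically. Then $d=r-1$, and (5) requires $r\ge n+\min\{r-1,p\}$. As $n\ge2$, this forces $r\ge n+p$. □

Part (ii) is proved in §C. Its condition $r\ge 3$ is needed for $k=1$, because swapping two samples of $1/z$ gives a multiple of the samples of $z$.

By (i), every real trigonometric polynomial of degree at most $K\ge1$ is determined by $4K+1$ unlabeled samples at generic known locations, and this number is optimal. For $1,t,\dots,t^{n-1}$ we obtain the real counterpart of (Con, 2024). Finally, the criterion of Corollary 1 is the same for all features with $1\notin F$. So the bound $r\ge2n$ for unsigned unlabeled sensing (Lv & Sun, 2018) holds for all of them.

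---

# Supplementary material

## A. From uniqueness to ranks

Fix subspaces $F_1,F_2\subset F$ of dimension $k\ge1$. Put $F_0=F_1\cap F_2$, $c=\dim F_0$ and $E=F_1+F_2+\mathbb R$. A product such as $F_1F_2$ denotes the span of all products of elements. Analytic functions on $\Omega$ form an integral domain.

Let $\mathcal L_m$ be the affine space of linear maps $L:E\to\mathbb R^m$ with $L1=\mathbf 1$. It contains the *samples* $L_tf=(f(t_1),\dots,f(t_m))$, where repeated points are allowed. Evaluations span $E^*$ and take the value $1$ at the constant $1$. So each row of any $L\in\mathcal L_m$ is an affine combination of evaluations. Thus $\mathcal L_m$ consists of the maps induced on $E$ by free designs.

**Lemma 3.** *For a subspace $G\subset E$ and a matrix $T$, the generic ranks of $TL_t|_G$ and of $TL|_G$ agree. In particular, $L_t|_G$ has generic rank $\min\{m,\dim G\}$.*

*Proof.* By Cauchy–Binet, each minor of $TL|_G$ is affine in each row of $L$. So if it vanishes on all samples, it vanishes on $\mathcal L_m$. □

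Given $T_1,T_2$, put $D=T_1-T_2$ and
$$\Phi_L:F_1\oplus F_2\to\mathbb R^r,\qquad (f,g)\mapsto T_1Lf-T_2Lg .$$
Say that $L$ *separates* if $\Phi_L(f,g)=0$ implies $f=g$. The kernel of $\Phi_L$ always contains $\{(f,f):f\in F_0,\ DLf=0\}$. Therefore

$$\operatorname{rank}\Phi_L\le2k-c+\operatorname{rank}(DL|_{F_0}),\quad\text{with equality exactly when $L$ separates.}\tag{6}$$

Let $\omega_i(L)\in\Lambda^k\mathbb R^m$ be the wedge of the images of a fixed basis of $F_i$. A *bilinear function* on $\mathcal L_m$ is a linear functional of $\omega_1(L)\otimes\omega_2(L)$. Every $2k\times2k$ minor of $\Phi_L$ is one, by Laplace expansion and Cauchy–Binet.

**Proposition 4.** *Let $Q$ be a bilinear function that vanishes on all samples but not on all of $\mathcal L_m$. Then:*

*(a) $F_1$ and $F_2$ resonate;*

*(b) $Q(L)=0$ whenever $\operatorname{rank}L<2k$;*

*(c) $Q(L)\ne0$ for some $L$ with $\mathbf 1\in LF_1$.*

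We prove this in §B, and first draw its consequences.

**Corollary 3.** *Suppose $F_1,F_2$ do not resonate. If a generic $L\in\mathcal L_m$ separates, then so does a generic sample. Otherwise a generic sample does not separate.*

*Proof.* If $m<k$, no $L$ separates. Otherwise choose $L$ that is injective on $F_1$ and on $F_2$, with $\rho=\operatorname{rank}\Phi_L$ maximal. Every functional on $F_1\oplus F_2$ then has the form $b_1^\top Lf-b_2^\top Lg$.

Complete $\rho$ independent rows of $\Phi_L$ to a basis with $2k-\rho$ such functionals. Keeping the vectors $b_i$ fixed, the resulting determinant is a non-zero bilinear function of $L$. By Proposition 4(a), it is non-zero at a generic sample. Hence $\Phi_{L_t}$ has generic rank $\rho$. Now apply Lemma 3 to $D$ and use (6). □

*Proof of Theorem 1.* Take $F_1=F_2=F$, so that $k=c=n$. These spaces do not resonate. For generic $L$, the space $LF$ is spanned by $e$ and $p$ generic vectors. Hence $\operatorname{rank}(DL|_F)$ is the minimum on the right of (5), and $\operatorname{rank}\Phi_L=\rho_{e,p}(T_1,T_2)$ by Proposition 1.

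By (6) and Corollary 3, a generic sample separates if (5) holds and does not separate if (5) fails. The theorem follows because there are finitely many pairs $T_1,T_2$. □

## B. Proof of Proposition 4

We let sample points coincide until as few as possible remain distinct, and then use their permutation symmetry. Three lemmas are needed.

### B.1. Three lemmas

**Lemma 4.** *Let $\psi\neq0$ be a linear combination of products of two minors of $Z\in\mathbb R^{m\times M}$. The minors may have any sizes, including the empty minor $1$. Then $\psi(Z)\ne0$ for some $Z$ with at most $M$ distinct non-zero rows.*

*Proof.* A product of minors with row sets $I,J$ is homogeneous in each row, with degree vector $w=1_I+1_J$. Write $\psi=\sum_w\psi_w$ accordingly. Choose $w$ with $\psi_w\ne0$ whose support $S$ is minimal under inclusion, and set the rows outside $S$ to zero. Only components with support exactly $S$ survive.

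Choose such a $Z$ with $\psi_w(Z)\ne0$. The rows with $w_i=2$ occur in every minor of $\psi_w$, so they are independent. Extend them to a basis $b_1,\dots,b_M$ of $\mathbb R^M$. Since $\psi_w$ is linear in each other row of $S$, we can replace those rows one at a time by basis vectors while keeping $\psi_w(Z)\ne0$.

Let $S_j$ index the rows equal to $b_j$. Some product in $\psi_w$ is non-zero at $Z$. Its row sets cover $S$, and each meets $S_j$ at most once. So $|S_j|\le2$, and if $|S_j|=2$, then $w=1$ on $S_j$.

Multiply the rows in $S_j$ by a variable $\tau_j$. This multiplies $\psi_{w'}(Z)$ by $\prod_j\tau_j^{\sum_{i\in S_j}w'_i}$. A vector $w'$ with support $S$ and the same block sums as $w$ must equal $w$. Hence the resulting polynomial in $\tau$ is non-zero, and a suitable $\tau$ gives the required matrix. □

**Lemma 5.** *Let $H$ be a space of analytic functions of dimension $N+1\ge2$, and let $P:H\to H$ be linear. Suppose that, for generic $t\in\Omega^N$, every $h\in H$ vanishing at $t_1,\dots,t_N$ satisfies $\sum_i(Ph)(t_i)=0$. Then*
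$$[u,v]:=u\,Pv-v\,Pu\in H\quad\text{for all }u,v\in H,$$
*and for each $u\in H$ the map $v\mapsto[u,v]$ has trace zero.*

*Proof.* Let $a_i\in H^*$ be evaluation at $t_i$. The hypothesis says that $\sum_ia_iP$ lies in the span of $a_1,\dots,a_N$. So for generic $t$, and then for all $t$,

$$\sum_{i=1}^N(-1)^{N-i}\,a_1\wedge\dots\wedge(a_i\wedge a_iP)\wedge\dots\wedge a_N=0.\tag{7}$$

As functions of $t_1$, the terms with $i\ge2$ belong to $H$. Hence so does the first term. The wedges $a_2\wedge\dots\wedge a_N$ span $\Lambda^{N-1}H^*$, so every coordinate of $a_1\wedge a_1P$ belongs to $H$. The value of this form at $(u,v)$ is $[u,v](t_1)$, which proves the first claim.

We can now replace $a_i\wedge a_iP$ in (7) by the form $a_i([\cdot,\cdot])$. The identity becomes multilinear, so it holds for all $a_i\in H^*$. Let $u,u_1,\dots,u_N$ be a basis of $H$, and take $a_i=u_i^*$ from the dual basis. Then (7) reads $\sum_iu_i^*([u_i,u])=0$. As $[u,u]=0$, this is the trace condition. □

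The dimension count in the next proof is of the kind used for linear analogues of Vosper's theorem (Bachoc et al., 2017).

**Lemma 6.** *Let $F_1\cap F_2=0$. The hypothesis of Lemma 5 is false for $H=F_1\oplus F_2$ and $P$ the projection onto $F_1$.*

*Proof.* Suppose it holds, and let $\pi_i$ be the projection of $H$ onto $F_i$. The bracket vanishes on $F_i\times F_i$, and $[g,f]=fg$ for $f\in F_1$, $g\in F_2$. So $F_1F_2\subset H$, and

$$\operatorname{tr}\big(F_2\to F_2,\ g\mapsto\pi_2(fg)\big)=0\qquad\text{for every }f\in F_1.\tag{8}$$

In particular $1\notin F_1$, and symmetrically $1\notin F_2$. The spaces $G_i=F_i+\mathbb R$ thus have dimension $k+1$, and $G_1G_2\subset E=H+\mathbb R$.

Choose $k$ points whose evaluations are independent on $E$. The subspace $E'\subset E$ of functions vanishing at them has dimension $\dim E-k\le k+1$. Choose non-zero $u_i\in G_i\cap E'$. Both $u_1G_2$ and $u_2G_1$ are subspaces of $E'$ of dimension $k+1$. Hence $\dim E=2k+1$, so $1\notin H$, and $u_1G_2=u_2G_1$.

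It follows that $u_1=u_2w$ for some $w\in G_1$, and that $wG_2=G_1$. Then $wF_2\subset G_1\cap H=F_1$. Write $w=f+\gamma$ with $f\in F_1$ and $\gamma\in\mathbb R$. For $g\in F_2$ we get $\pi_2(fg)=-\gamma g$, so $\gamma=0$ by (8). But then $1\in G_1=fG_2\subset H$, a contradiction. □

### B.2. The proof

**Step 1: merging sample points.** Let $N$ be the least rank of any $L\in\mathcal L_m$ with $Q(L)\ne0$, and put $M=N-1$. Write such an $L$ as $[Z_0\ \mathbf 1]\,\Theta$, where $Z_0\in\mathbb R^{m\times M}$ and $\Theta:E\to\mathbb R^N$ sends $1$ to the last basis vector.

For every $Z$, the map $[Z\ \mathbf 1]\,\Theta$ lies in $\mathcal L_m$. By Cauchy–Binet, Lemma 4 applies to $Z\mapsto Q([Z\ \mathbf 1]\,\Theta)$. So $Q$ is non-zero at some map with at most $N$ distinct rows. That map has the form $\Gamma L'$, where $L'\in\mathcal L_N$ and each row of $\Gamma\in\mathbb R^{m\times N}$ is a standard basis vector.

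Define $Q'(L)=Q(\Gamma L)$ on $\mathcal L_N$. This is a non-zero bilinear function. It vanishes on samples, because $\Gamma L_t$ is a sample with repeated points. By the minimality of $N$, it also vanishes on all non-surjective $L$. From now on we work in $\mathcal L_N$.

**Step 2: the form of $Q'$.** Let $U=\mathbf 1^\perp\subset\mathbb R^N$, and decompose $v=v^\circ+\bar v\mathbf 1$ with $v^\circ\in U$. The group $GL(U)$ acts on $\mathbb R^N$ fixing $\mathbf 1$, and so acts on $\mathcal L_N$. It contains the coordinate permutations. We use two standard facts (Fulton & Harris, 1991, Lectures 3, 4 and 6).

- **(R1)** By Pieri's rule, $\Lambda^aU\otimes\Lambda^bU$ is the direct sum of the irreducible $GL(U)$-modules whose diagrams have columns of lengths $a+b-i\le M$ and $i$, for $0\le i\le\min\{a,b\}$. A constituent with $M$ rows occurs exactly when $a,b\le M\le a+b$, and it is then $\Lambda^MU\otimes\Lambda^{a+b-M}U$.
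- **(R2)** Under coordinate permutations, the modules $\Lambda^iU$, $0\le i\le M$, are absolutely irreducible and pairwise non-isomorphic.

Consider the isomorphism
$$\iota:\mathbb R^N\oplus\mathbb R^N\to U\oplus U\oplus\mathbb R^2,\qquad(v_1,v_2)\mapsto(v_1^\circ-v_2^\circ,\ v_1^\circ,\ (\bar v_1,\bar v_2)).$$
View $\mathcal W=\Lambda^k\mathbb R^N\otimes\Lambda^k\mathbb R^N$ inside $\Lambda^{2k}(\mathbb R^N\oplus\mathbb R^N)$. Apply $\Lambda^{2k}\iota$ and keep the part of degree $M$ in the first copy of $U$. With $s=2k-M$, this defines an equivariant map

$$\pi:\mathcal W\to\bigoplus_{j=0}^2\Lambda^MU\otimes\Lambda^{s-j}U\otimes\Lambda^j\mathbb R^2.\tag{9}$$

Put $\kappa(L)=\pi(\omega_1(L)\otimes\omega_2(L))$. Its coordinates are those $2k\times 2k$ minors of $(f,g)\mapsto\iota(Lf,Lg)$ that use all of the first $M$ rows. These $M$ rows are independent exactly when $L$ is surjective. So $\kappa$ vanishes on non-surjective maps.

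*We claim that $Q'$ is a linear functional of $\kappa$.*

The module $\mathcal W$ is the sum of four modules $\Lambda^aU\otimes\Lambda^bU$ with $a,b\in\{k-1,k\}$. The map $\pi$ sends them into the four summands of (9) indexed by the standard basis of the exterior algebra of $\mathbb R^2$. When $a,b\le M\le a+b$, it is non-zero on $\Lambda^aU\otimes\Lambda^bU$, as one sees by taking subspaces of dimensions $a,b$ whose sum is $U$. By (R1), $\mathcal W''=\ker\pi$ is therefore the sum of the constituents with fewer than $M$ rows. Let $\mathcal W'$ be the sum of the others.

We can thus write $Q'=\ell\circ\kappa+Q''$, where $\ell$ is linear and $Q''$ is given by a functional vanishing on $\mathcal W'$. The function $Q''$ vanishes on non-surjective maps. The functionals with these two properties form a submodule $\mathcal N$ of $(\mathcal W'')^*$.

Each irreducible constituent of $\mathcal N$ is dual to a module with fewer than $M$ rows. So it contains a non-zero weight vector whose last weight is zero. The corresponding function of $L$ is unchanged when the last $U$-coordinate of $L$ is scaled. Letting the scale tend to zero makes $L$ non-surjective, so this function is identically zero.

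The functionals that give the zero function form a submodule, which therefore contains every constituent of $\mathcal N$. Hence $Q''=0$, as claimed.

**Step 3: using the symmetry.** The span of the vectors $\kappa(L_t)$ is stable under coordinate permutations. By (R2), it is the direct sum over $j$ of $\Lambda^MU\otimes\Lambda^{s-j}U$ tensored with a subspace of $\Lambda^j\mathbb R^2$.

For $\theta\in\Lambda^j(\mathbb R^2)^*$, let $\kappa_\theta$ be the $j$th component of $\kappa$ contracted with $\theta$. Since $\ell$ annihilates the span above, *$Q'$ is a linear combination of coordinates of maps $\kappa_\theta$, each of which vanishes on all samples.*

Fix one of these $\theta$ for which $\kappa_\theta(L_0)\ne0$ at some $L_0\in\mathcal L_N$. At least one exists, because $Q'\ne0$. Note that $s\ge j$. Let $J\subset(\mathbb R^2)^*$ be the $j$-dimensional subspace represented by $\theta$. Put
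$$K_L=\{(f,g)\in F_1\oplus F_2:\ Lf-Lg\in\mathbb R\mathbf 1\},$$
and let $J$ act on $K_L$ through the pair of means $(\overline{Lf},\overline{Lg})$. Then $\kappa_\theta(L)\ne0$ if and only if the following three conditions hold.

- **(K1)** $L$ is surjective.
- **(K2)** If $Lf=a\mathbf 1$ and $Lg=b\mathbf 1$ with $f\in F_1$, $g\in F_2$ and $(a,b)\in J^\perp$, then $f=g=0$.
- **(K3)** No non-zero element of $J$ vanishes on all of $K_L$.

Indeed, the coordinates of $\kappa_\theta$ are the determinants formed from the $M$ rows of $(Lf-Lg)^\circ$, the $j$ rows given by $J$, and $s-j$ rows of $(Lf)^\circ$. Conditions (K1) and (K3) say that the first $M+j$ rows are independent. Condition (K2) says that all available rows together have rank $2k$.

Conditions (K1) and (K2) pass from $L_0$ to a generic sample. For (K1), use Lemma 3. For (K2), note that $L_0$ is injective on each $F_i$. So $N\ge k$, and a generic $L_t$ is also injective on each $F_i$. Moreover, a generic $L_t$ has $\mathbf 1\in L_tF_i$ only if $N=k$ or $1\in F_i$, and in both cases $\mathbf 1\in L_0F_i$. A violation of (K2) by $L_t$ would therefore give one by $L_0$.

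Since $\kappa_\theta$ vanishes on samples, *(K3) fails for generic $t$.* In particular $j\ge1$.

The functional $\delta(a,b)=a-b$ is non-zero on $K_L$ exactly when $\mathbf 1\in L(F_1+F_2)$. If $\delta\in J$, then (K1) and (K3) give $L_0(F_1+F_2)=\mathbb R^N$. The same then holds for a generic $L_t$, so $\delta$ is non-zero on $K_{L_t}$. In particular $J\ne\mathbb R\delta$.

**Step 4: adding one sample point.** Choose $t^+\in\Omega^{N+1}$ generic, so that all its $N$-point subtuples are generic. We use the fact that a vector in $\mathbb R^{N+1}$ is zero if every $N$ of its entries sum to zero.

*Case $j=2$.* For generic $t\in\Omega^N$, the functional $\delta$ is non-zero on $K_{L_t}$ and (K3) fails. So $\overline{L_tf}$ is a multiple of $\delta$ on $K_{L_t}$. This gives

$$L_tf=L_tg\ \Longrightarrow\ \sum_{i=1}^Nf(t_i)=0.\tag{10}$$

If $L_{t^+}f=L_{t^+}g$, then (10) on all subtuples gives $L_{t^+}f=0$, and so $f=g=0$. Hence $F_1\cap F_2=0$ and $N+1\ge2k$. As $s\ge2$, we get $N+1=2k$. Now (10) contradicts Lemma 6, so this case does not occur.

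*Case $j=1$.* Here $\theta(a,b)=\alpha a+\beta b$ with $\alpha+\beta\ne0$. For generic $t$,

$$(f,g)\in K_{L_t}\ \Longrightarrow\ \sum_{i=1}^N(\alpha f+\beta g)(t_i)=0.\tag{11}$$

Suppose $L_{t^+}(f-g)\in\mathbb R\mathbf 1$. Then (11) on all subtuples gives $L_{t^+}(\alpha f+\beta g)=0$. So $f$ and $g$ are each constant on $N+1>k$ generic points, and are therefore constant functions. Condition (K2) for $L_0$ now gives $f=g=0$.

Thus $E=F_1\oplus F_2\oplus\mathbb R$ and $N\ge2k$. As $s\ge1$, we get $N=2k$ and $s=1$. This proves (b).

Let $P$ act on $E$ as $\alpha$ on $F_1$, as $-\beta$ on $F_2$, and as $0$ on the constants. By (11), Lemma 5 applies with $H=E$. For $f\in F_1$ and $g\in F_2$ we have $[f,g]=-(\alpha+\beta)fg$. So $F_1F_2\subset E$, which proves (a). Also $[1,v]=Pv$, so $0=\operatorname{tr}P=k(\alpha-\beta)$.

Every contributing $\theta$ is therefore a multiple of $(1,1)$, and $Q'$ is a non-zero multiple of the scalar function $\kappa_{(1,1)}$. Choose $L\in\mathcal L_{2k}$ with $LF_1\oplus LF_2=\mathbb R^{2k}$ and $Lf=\mathbf 1$ for some $f\in F_1$. Then $K_L$ is spanned by $(f,0)$, and (K1)–(K3) hold. So $Q(\Gamma L)\ne0$ and $\Gamma Lf=\mathbf 1$. This proves (c). □

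## C. Proofs of the sparse results

Sparse-hsp says that the design separates for every pair $T_1,T_2\in\mathcal T$ and every pair $F_1,F_2$ spanned by $k$ features each. There are finitely many such choices, so Theorem 2(i) follows from Corollary 3. Theorem 2(ii) follows from Proposition 2, applied with $k$ in place of $n$, and the next lemma.

**Lemma 7.** *Suppose that $1\notin F_1+F_2$, that $T_1,T_2$ have rank at least $2k$, and that $\operatorname{rank}(\alpha T_1+\beta T_2)\ge k$ whenever $\alpha+\beta\ne0$. Then a generic sample separates, unless $F_1,F_2$ resonate and $(T_1,T_2)$ is critical.*

*Proof.* We first show that a generic $L\in\mathcal L_m$ separates. The restriction of $L$ to $F_1+F_2$ is unconstrained. Let $d=\operatorname{rank}D$.

If $d\le c$, take a linear map $\Pi$ with kernel $R(D)$. Then $\Pi T_1=\Pi T_2$ has rank at least $2k-c=\dim(F_1+F_2)$. So $\Pi T_1L$ is generically injective on $F_1+F_2$, and $L$ separates.

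If $d>c$, Proposition 1 with $(e,p)=(0,c)$ lets us choose $L|_{F_0}$ with $\dim(T_1LF_0+T_2LF_0)=2c$. Extend a basis of $F_0$ to bases of $F_1$ and $F_2$, and choose the images of the new vectors one at a time. Since $\operatorname{rank}T_i\ge2k$, each choice can add an independent column to $\Phi_L$. We call this procedure *completion*. It makes $\Phi_L$ injective.

Now suppose that a generic sample does not separate. By Corollary 3, $F_1,F_2$ resonate, so $c=0$. All $2k\times2k$ minors of $\Phi_L$ then vanish on samples, but not all vanish on $\mathcal L_m$. By Proposition 4(c), $u=T_1\mathbf 1\ne0$. By Proposition 4(b), $\Phi_L$ is not injective when $\operatorname{rank}L<2k$.

*Case $k\ge2$.* Suppose that $u,T_1v,T_2v$ are independent for some $v$. Send two basis vectors of $F_1$ to $\mathbf 1$ and $v$, send one basis vector of $F_2$ to $v$, and apply completion. This gives an injective $\Phi_L$ with $\operatorname{rank}L<2k$, which is impossible.

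Lemma 1, applied modulo $u$, therefore gives $R(T_1-\lambda T_2)\subset\mathbb Ru$ for some $\lambda\ne0$. Let $\Pi$ have kernel $R(T_1-\lambda T_2)$. If the pair were not critical, then $\operatorname{rank}\Pi T_1\ge2k$. By Lemma 3, $\Pi T_1L_t$ would then be injective on $F_1\oplus F_2$ for generic $t$. But $\Phi_{L_t}(f,g)=0$ implies $\Pi T_1L_t(\lambda f-g)=0$, so $L_t$ would separate. Hence the pair is critical.

*Case $k=1$.* Let $F_1=\mathbb Rf$ and $F_2=\mathbb Rg$, and let $x_i,y_i$ be the columns of $T_1,T_2$. For all $t$,
$$\sum_{i,j}f(t_i)g(t_j)\,x_i\wedge y_j=0 .$$
The functions $1,f,g$ are independent. For $i\ne j$, apply in $t_i$ a combination of evaluations that takes the values $0,1,0$ on them, and in $t_j$ one that takes the values $0,0,1$. This gives $x_i\wedge y_j=0$. Setting all points equal then gives $\sum_ix_i\wedge y_i=0$.

Renumber so that $x_1,x_2$ are independent. Then $y_j=0$ for $j\ge3$, and $y_1=\mu x_2$, $y_2=\mu x_1$ for a single scalar $\mu\ne0$. It follows that $x_j=0$ for $j\ge3$. So $\operatorname{rank}T_1=2$ and $R(T_1+\mu^{-1}T_2)=\mathbb R(x_1+x_2)=\mathbb Ru$. The pair is critical. □

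*Proof of Corollary 2(ii).* No pair of selection matrices is critical when $r\ge\max\{2k,3\}$. Indeed, a critical pair would have $r=2k\ge4$ and $R(S_1-\lambda S_2)=\mathbb R\mathbf 1$. The first part of Lemma 2 excludes this for $\lambda\ne1$, and the second part excludes it for $\lambda=1$. So Lemmas 2 and 7 settle all supports with $1\notin F_1+F_2$.

If $1\in F_1+F_2$, the spaces do not resonate. By Corollary 3, it suffices to show that a generic $L\in\mathcal L_m$ separates. Let $d=\operatorname{rank}(S_1-S_2)$.

If $d\le c$, then $d<r$, so $\mathbf 1\notin R(S_1-S_2)$ by Lemma 2. Thus $\Pi S_1\mathbf 1\ne0$, and the projection argument in Lemma 7 remains valid under the constraint $L1=\mathbf 1$.

If $d>c$, then $\alpha S_1+\beta S_2$ has rank at least $\min\{k,c+1\}$ for all $(\alpha,\beta)\ne0$. There are three cases.

- **$1\in F_0$.** Proposition 1 with $(e,p)=(\mathbf 1,c-1)$ gives rank $2c-1$ on $F_0\oplus F_0$. Completion gives $\operatorname{rank}\Phi_L=2k-1$. The kernel is then spanned by $(1,1)$, so $L$ separates.
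- **$1$ lies in exactly one of $F_1,F_2$.** Then $c<k$. Proposition 1 with $(e,p)=(\mathbf 1,c)$ shows that $\mathbf 1$, $S_1LF_0$ and $S_2LF_0$ generically span a space of dimension $2c+1$. Completion makes $\Phi_L$ injective.
- **$1$ lies in neither.** Write $1=f_0-g_0$ with $f_0\in F_1\setminus F_0$ and $g_0\in F_2\setminus F_0$. Again $c<k$. By Proposition 1 with $(e,p)=(0,c+1)$, we can choose $a$ and $L|_{F_0}$ so that $S_1a$, $S_2a$, $S_1LF_0$ and $S_2LF_0$ span a space of dimension $2c+2$. Put $Lg_0=\tau a$ and $Lf_0=\tau a+\mathbf 1$. For large $\tau$, the corresponding $2c+2$ columns of $\Phi_L$ are independent. Completion makes $\Phi_L$ injective.

In each case the rank attained is the largest possible, so it is also attained by a generic $L$. □
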